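# The Width of the Quadratic Convergence Neighbourhood of the Full Nesterov–Todd Step over Irreducible Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Kong, Tao and Lesaja showed that the full Nesterov–Todd step converges quadratically whenever the proximity to the central path is at most $2^{-1/4}$. We determine how far this neighbourhood can be widened on each individual problem over an irreducible symmetric cone. Under the interior-point condition, its largest radius is $2^{-4/3}\sqrt3\,\eta^{-1/3}$ up to an additive absolute constant, where $\eta$ is the coherence of the scaled constraints. In rank $r$ the radius is therefore $O(r^{1/6})$ on every such problem, and this order is attained. For a nondegenerate problem over any symmetric cone, the radius near the optimum is at most $\sqrt2$ if the primal and dual solutions are both nonzero on some irreducible block. For nondegenerate linear optimization it tends to infinity.

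## 1 Introduction

Symmetric optimization (SO) treats linear optimization (LO), second-order cone optimization and semidefinite optimization (SDO) in the common language of Euclidean Jordan algebras (EJAs). Its simplest interior-point methods (IPMs) take full Nesterov–Todd (NT) steps [1]. Their analysis rests on a neighbourhood $\delta\le\tau$ of the central path in which the full step is strictly feasible and at least squares the proximity measure $\delta$.

Roos et al. [2] developed this analysis for LO, and Gu et al. [3] carried it to SO with $\tau=2^{-1/2}$. Wang et al. [4] enlarged the radius to $2^{-1/4}$ and obtained the iteration bound $\sqrt{2r}\log(r\mu^0/\varepsilon)$, where $r$ is the rank. These radii are valid for all problems at once, so they leave open how wide the neighbourhood is on a given problem.

Several earlier works address related questions. Hildebrand [5] found optimal worst-case estimates for the primal Newton step on self-concordant functions. Villalobos et al. [6] studied Euclidean radii of convergence of Newton's method along the central path in LO. Yıldırım and Todd [7] gave tight bounds on the data perturbations that one full step from a given iterate can absorb. The iteration lower bounds in [8,9] use specially constructed problems. To our knowledge, no upper bound on the radius in terms of $\delta$ has been available that holds on every problem over a given cone.

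In this paper we prove such a bound, together with a matching lower bound. Let $\tau^*(\mu)$ be the largest radius of quadratic convergence around the $\mu$-centre. For every problem over an irreducible symmetric cone that satisfies the standing assumptions of Sect. 3.1,

$$\tau^*(\mu)=\kappa\,\eta(\mu)^{-1/3}+O(1),\qquad \kappa:=\frac{\sqrt3}{2^{4/3}}=0.687\ldots$$

Here $\eta(\mu)\in[r^{-1/2},1]$ is the coherence defined in (8), and the error is bounded by an absolute constant. The radius within which the step merely stays strictly feasible obeys the same formula.

It follows that, in dimension $n$ with $m$ constraints, the most favourable problem has radius of order $\min\{r,\,n/\min\{m,n-m\}\}^{1/6}$. We also prove the explicit bound $\sqrt2$ near the optimum of every nondegenerate problem whose primal and dual solutions are both nonzero on some irreducible block. On such a problem, widening the neighbourhood can improve the iteration bound of [4] by a factor of at most four.

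Sect. 2 collects the tools from EJAs. Sect. 3 contains the results and their proofs, and Sect. 4 lists what remains open.

## 2 Preliminaries

Let $\mathcal V$ be an EJA of dimension $n$ and rank $r$, with identity $e$, cone of squares $\mathcal K$ and associated order $\succeq$. We write $L(x)y=x\circ y$, $P(x)=2L(x)^2-L(x^2)$ and $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. The Frobenius norm is $\|x\|$, the largest absolute eigenvalue is $\|x\|_\infty$, and $\mathcal J$ is the compact set of primitive idempotents. The cone is irreducible exactly when $\mathcal V$ is simple. We use the following standard facts [10] freely.

* We have $\lambda_{\max}(x)=\max_{c\in\mathcal J}\langle x,c\rangle$ and $\|x\circ y\|\le\|x\|_\infty\|y\|$. The eigenvalues of $P(x)$ have the form $\lambda_i(x)\lambda_j(x)$.
* The map $P(x)$ sends $\mathcal K$ into $\mathcal K$, and sends each $c\in\mathcal J$ to a nonnegative multiple of an element of $\mathcal J$. For $x,s\in\mathcal K$, $\langle x,s\rangle=0$ implies $x\circ s=0$.
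* An idempotent $g$ splits $\mathcal V$ orthogonally into the eigenspaces $\mathcal V(g,1)$, $\mathcal V(g,\frac12)$, $\mathcal V(g,0)$ of $L(g)$. On them $P(\alpha g+\beta(e-g))$ acts as $\alpha^2$, $\alpha\beta$, $\beta^2$. For $c\in\mathcal J$, $\mathcal V(c,1)=\mathbb Rc$.
* If $\mathcal V$ is simple and $r\ge2$, its automorphisms act transitively on ordered Jordan frames, $\mathcal J$ is connected, and $\mathcal V(c,\frac12)\ne\{0\}$ for $c\in\mathcal J$ [10, Sect. IV.2].

**Lemma 2.1** *For $h,y\in\mathcal V$,*

$$\|P(e+h)y-y\|\le(2+3\|h\|_\infty)\|h\|\,\|y\|_\infty,$$
$$|\langle y,P(e+h)y-y\rangle|\le2\|h\|\,\|y\|_\infty\|y\|+2\|h\|^2\|y\|_\infty^2 .$$

*Proof* We have $P(e+h)y-y=2h\circ y+2h\circ(h\circ y)-h^2\circ y$, which gives the first bound. The inner product with $y$ is $2\langle h,y^2\rangle+2\|h\circ y\|^2-\langle h^2,y^2\rangle$. Its last two terms have opposite signs, which gives the second bound. □

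**Lemma 2.2** *If $x+\lambda c\succeq\beta e$ with $c\in\mathcal J$ and $\lambda\ge0$, then at most one eigenvalue of $x$ is less than $\beta$.*

*Proof* Suppose that eigenvalues $\lambda_1,\lambda_2<\beta$ have idempotents $c_1,c_2$. Then $\lambda P(c_1+c_2)c\succeq(\beta-\lambda_1)c_1+(\beta-\lambda_2)c_2$. This is impossible, because the left side lies on an extreme ray of $\mathcal K$. □

For $x\succ0$, put

$$\varphi(x):=\operatorname{tr}x-r-\log\det x,\qquad \psi(x):=\operatorname{tr}(x+x^{-1})-2r=\sum_i\frac{(\lambda_i(x)-1)^2}{\lambda_i(x)} .$$

Then $\psi(x)=\psi(x^{-1})=-\langle x-e,x^{-1}-e\rangle$, and

$$\|x^{\pm1}\|_\infty\le\psi(x)+2,\qquad \lambda_{\min}(x)\psi(x)\le\|x-e\|^2\le\lambda_{\max}(x)\psi(x). \tag{1}$$

For $x,s\succ0$, the NT-scaling point is the unique $w\succ0$ with $P(w)s=x$. It also satisfies $P(w)x^{-1}=s^{-1}$. Put $v:=P(w^{1/2})s=P(w^{-1/2})x$. The element $v^2$ has the same eigenvalues as $P(x^{1/2})s$ [3], so $\|v\|_\infty^2\le\|x\|_\infty\|s\|_\infty$.

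**Lemma 2.3** *With this notation, $2\psi(w)\le\psi(x)+\psi(s)$.*

*Proof* Applying $P(w^{\pm1/2})$ to $2e\preceq v+v^{-1}$ gives $2w\preceq x+s^{-1}$ and $2w^{-1}\preceq s+x^{-1}$. Add the traces. □

## 3 The Widest Neighbourhood for the Full Nesterov–Todd Step

### 3.1 The SO Problems

We consider the pair

$$\min\{\langle \hat c,x\rangle:\ Ax=b,\ x\in\mathcal K\},\qquad \max\{b^{\mathrm T}y:\ A^{\mathrm T}y+s=\hat c,\ s\in\mathcal K\}.$$

Throughout, $A:\mathcal V\to\mathbb R^m$ is surjective, $1\le m\le n-1$, and both problems are strictly feasible. The $\mu$-centre $(x(\mu),s(\mu))$ is the strictly feasible pair with $x\circ s=\mu e$. Put

$$\mathcal L_\mu:=P(s(\mu)^{1/2})\ker A,\qquad\text{so that}\qquad \mathcal L_\mu^\perp=P(x(\mu)^{1/2})\operatorname{range}A^{\mathrm T}.$$

The NT step and the proximity measure are invariant under the substitution $x\mapsto P(x(\mu)^{-1/2})x$, $s\mapsto\mu^{-1}P(x(\mu)^{1/2})s$. For fixed $\mu$ we may therefore assume that $\mu=1$, that the centre is $(e,e)$, and that the affine constraints read

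$$\xi:=x-e\in\mathcal L,\qquad \sigma:=s-e\in\mathcal L^\perp,\qquad \mathcal L:=\mathcal L_\mu .$$

This formulation is symmetric in $(x,\mathcal L)$ and $(s,\mathcal L^\perp)$. Every subspace of dimension $n-m$ occurs: take $\ker A=\mathcal L$, $b=Ae$ and $\hat c=e$. We denote the orthogonal projection onto $\mathcal L$ by $\Pi$.

### 3.2 The Full NT-Step and Its Radii

At a strictly feasible pair, the NT direction $(\Delta x,\Delta s)\in\mathcal L\times\mathcal L^\perp$ is determined by

$$\Delta x+P(w)\Delta s=s^{-1}-x. \tag{2}$$

The full step is $x^+=x+\Delta x$, $s^+=s+\Delta s$. Thus

$$P(w)s^+=s^{-1}-\Delta x,\qquad s^+=x^{-1}-P(w^{-1})\Delta x=s+x^{-1}-P(w^{-1})x^+. \tag{3}$$

The scaled directions $d_x=P(w^{-1/2})\Delta x$ and $d_s=P(w^{1/2})\Delta s$ are orthogonal, and $d_x+d_s=v^{-1}-v$. The proximity measure is $\delta=\frac12\|v^{-1}-v\|$, and $\delta^+$ is its value at $(x^+,s^+)$.

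We have $\|d_x\|,\|d_s\|\le2\delta$. The identity $\langle\Delta x,P(s)\Delta x\rangle=\langle d_x,P(v)d_x\rangle$ and its dual therefore give

$$\|P(s^{1/2})\Delta x\|,\ \|P(x^{1/2})\Delta s\|\le2\delta\,(\|x\|_\infty\|s\|_\infty)^{1/2}. \tag{4}$$

Since $4\delta^2=\langle x,s\rangle+\langle x^{-1},s^{-1}\rangle-2r$, $\det v^2=\det x\det s$ and $\langle\xi,\sigma\rangle=0$, we also have

$$4\delta^2=\psi(x)+\psi(s)+\langle x^{-1}-e,s^{-1}-e\rangle, \tag{5}$$

$$\varphi(x)+\varphi(s)=\varphi(v^2)\le\varphi(v^2)+\varphi(v^{-2})=4\delta^2. \tag{6}$$

Let $\rho=\rho(\mu)$ be the supremum of all $\tau$ such that the full step is strictly feasible from every strictly feasible pair with $\delta\le\tau$. Define $\tau^*=\tau^*(\mu)$ in the same way, with the additional requirement $\delta^+\le\delta^2$. Clearly $\tau^*\le\rho$. Corollary 3.2 in [4] states that $\tau^*\ge2^{-1/4}$. Our proofs need only the earlier bound [3, Theorem 3.6]

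$$\tau^*\ge2^{-1/2}. \tag{7}$$

Finally, for a nonzero subspace $\mathcal M$ with orthogonal projection $\Pi_{\mathcal M}$, define

$$\chi(\mathcal M):=\max_{u\in\mathcal M,\ \|u\|=1}\|u\|_\infty=\max_{c\in\mathcal J}\|\Pi_{\mathcal M}c\|,\qquad \eta=\eta(\mu):=\min\{\chi(\mathcal L_\mu),\chi(\mathcal L_\mu^\perp)\}. \tag{8}$$

Up to normalization, $\chi^2$ is the Jordan-algebraic form of the coherence of a subspace used in [11].

### 3.3 Analysis for Small Coherence

By symmetry, let $\eta=\chi(\mathcal L)$, so that $\|u\|_\infty\le\eta\|u\|$ on $\mathcal L$. In this subsection $\omega:=\eta^{1/3}$ is smaller than a suitable absolute constant, and all constants in $O(\cdot)$ are absolute.

**Lemma 3.1** *A strictly feasible pair with $\|\xi\|\le3/\omega$ satisfies*

$$4\delta^2=(1+O(\omega))\big(\|\xi\|^2+\psi(s)\big).$$

*The hypothesis $\|\xi\|\le3/\omega$ holds whenever $\delta\le1/\omega$.*

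*Proof* Since $\|\xi\|_\infty\le3\omega^2$, we have $\psi(x)=(1+O(\omega^2))\|\xi\|^2$. Moreover,

$$a:=x^{-1}-e+\xi=\xi^2\circ x^{-1}\quad\text{satisfies}\quad\|a\|\le2\eta\|\xi\|^2. \tag{9}$$

The last term of (5) equals $\langle x^{-1}-e,\,s+s^{-1}-2e\rangle-\langle a,\sigma\rangle$. The first inner product is $O(\omega^2)\psi(s)$, because $s+s^{-1}-2e\in\mathcal K$ has trace $\psi(s)$. By (1), $\|\sigma\|\le1+\psi(s)$, so $|\langle a,\sigma\rangle|\le2\omega^3\|\xi\|^2+18\omega\psi(s)$. This proves the formula.

Next, (6) and the inequality $t-\log(1+t)\ge t^2/(2+2|t|)$ give $\|\xi\|^2/(1+\eta\|\xi\|)\le8\delta^2$. For $\delta\le1/\omega$ this forces $\|\xi\|\le3\delta$. □

**Lemma 3.2** *If $\delta\le1/\omega$, then $\|x^+-e\|=O(\omega^2\delta)\|\xi\|$ and $\|s^+-e\|=O(\omega\delta^2)$.*

*Proof* Lemmas 2.3 and 3.1 give $\psi(w)=O(\delta^2)$. Also $\frac12w^{-2}\preceq P(w^{-1})x=s$ and $\|s\|_\infty=O(\omega^{-2})$. Hence $h:=w^{-1}-e$ satisfies $\|h\|_\infty=O(1/\omega)$ and, by (1), $\|h\|=O(\delta/\omega)$.

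Let $H$ be the self-adjoint operator $\Pi P(w^{-1})$ on $\mathcal L$. The second bound of Lemma 2.1 shows that $H-I$ has operator norm $O(\omega^2\delta)=O(\omega)$. By (3) and (9),

$$s^+-e=a-\xi-P(w^{-1})\Delta x. \tag{10}$$

Projecting onto $\mathcal L$ gives $H\Delta x=\Pi a-\xi$. Hence $H(x^+-e)=(H-I)\xi+\Pi a$, which proves the first estimate.

Now rewrite (10) as $s^+-e=a-(x^+-e)-(P(w^{-1})-I)\Delta x$. By the first bound of Lemma 2.1, the last term has norm $O(1/\omega)\cdot O(\delta/\omega)\cdot O(\eta\delta)=O(\omega\delta^2)$. The other two terms are $O(\omega^2\delta^2)$. □

**Lemma 3.3** *There are absolute constants $\eta_0,C_0>0$ such that $\eta\le\eta_0$ implies*

$$\kappa\eta^{-1/3}-C_0\le\tau^*\le\rho\le\kappa\eta^{-1/3}+C_0 .$$

*Proof* Let $\delta\le\kappa/\omega-C'$, where $C'>0$ is chosen below. Put $\gamma:=\|\Delta x\|_\infty\|s\|_\infty$. For $t,S\ge0$ we have $tS\le2((t^2+S)/3)^{3/2}$. Since $\kappa^3=3\sqrt3/16$, Lemmas 3.1 and 3.2 give

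$$\gamma\le(1+O(\omega))\,\eta\|\xi\|(\psi(s)+2)\le(\omega\delta/\kappa)^3+O(\omega).$$

For a large absolute constant $C'$ we obtain $\gamma\le1-\omega$. As $\Delta x\preceq\gamma s^{-1}$, (3) yields $s^+\succeq(1-\gamma)x^{-1}\succeq\frac\omega2e$. Also $\|x^+-e\|_\infty=O(\eta)$, so the step is strictly feasible. By (1) and Lemma 3.2, $\psi(s^+)=O(\omega\delta^4)$. Lemma 3.1, applied to $(x^+,s^+)$, now gives $(\delta^+)^2=O(\omega\delta^4)\le\delta^4$. This proves the lower bound.

For the upper bound, choose a unit vector $u\in\mathcal L$ with eigenvalue $\eta$, and let $c\in\mathcal J$ be the corresponding idempotent. Since $\langle u,\Pi c\rangle=\eta\ge\|\Pi c\|$, we have $\Pi c=\eta u$. For $1/(2\omega)\le t\le1/\omega$, consider the strictly feasible pair

$$x=e-tu,\qquad s=e+2t^2(c-\eta u).$$

The eigenvalue of $s$ at $c$ is $1+2t^2(1-\eta^2)\ge2t^2$. The other eigenvalues contribute $O(t^4\eta^2)=O(\omega^2)$ to $\psi(s)$. Hence $\psi(s)=2t^2+O(1)$, and Lemma 3.1 gives $\delta=(1+O(\omega))\sqrt3\,t/2\le1/\omega$. By (3) and Lemma 3.2,

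$$\langle P(w)s^+,c\rangle=\langle s^{-1},c\rangle-\eta\langle\Delta x,u\rangle\le\frac1{2t^2}-(1-O(\omega))\,\eta t .$$

This is negative for $t=(1+C''\omega)(2\eta)^{-1/3}$ with a large absolute constant $C''$, and this $t$ lies in the permitted range when $\omega$ is small. The step then leaves the cone, while $\delta=\kappa/\omega+O(1)$. □

### 3.4 Analysis for Large Coherence

It remains to bound $\rho$, uniformly in the dimension, when $\mathcal V$ is simple and $\eta\ge\eta_0$. We argue by contradiction. In Lemmas 3.4–3.8 we assume the following.

**(H)** There are simple algebras $\mathcal V_j$ and subspaces $\mathcal L_j$, $j=1,2,\dots$, with $\eta\ge\eta_0$ and $\rho>j$.

We suppress the index $j$, discard finitely many terms and pass to subsequences when needed. The symbols $O(\cdot)$ and $o(\cdot)$ now refer to $j\to\infty$, and to the Frobenius norm in the case of elements. We write $\alpha\gtrsim1$ for $\liminf\alpha>0$.

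A *primal contact point* with *kernel* $f\in\mathcal J$ is a sequence $\bar x\in e+\mathcal L$ such that

$$\bar x-e=O(1),\qquad \bar x\circ f=0,\qquad \bar x\succeq\beta(e-f)\quad\text{for a fixed }\beta>0 .$$

Dual contact points are defined with $\mathcal L^\perp$ in place of $\mathcal L$. A contact point satisfies

$$\langle\bar x,c\rangle\ge\tfrac\beta2\|c-f\|^2\qquad(c\in\mathcal J). \tag{11}$$

Suppose that $x\in e+\mathcal L$, $x-e=O(1)$, $\lambda:=\lambda_{\min}(x)\in[-\frac12,\frac12]$, and the gap between the two smallest eigenvalues of $x$ is $\gtrsim1$. Then

$$(x-\lambda e)/(1-\lambda)\quad\text{is a primal contact point.} \tag{12}$$

A *corner* is a pair of primal and dual contact points whose kernels $f,g$ satisfy $\langle f,g\rangle\gtrsim1$. We first show that a corner exists. We then show that feasibility of full steps near corners would force $\mathcal V(f,\frac12)=\{0\}$.

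**Lemma 3.4** *Along a subsequence, primal and dual contact points exist.*

*Proof* By symmetry it suffices to treat the primal side. Take a unit vector $u\in\mathcal L$ with $\lambda_{\max}(u)\ge\eta_0$, and put $x_0:=e-u/\lambda_{\max}(u)$. Then $x_0\in\mathcal K$ is singular and $x_0-e=O(1)$, so only boundedly many of its eigenvalues are below $\frac12$. We may assume that a fixed number $k\ge1$ of them tend to zero, while the others exceed a fixed $\beta>0$.

Let $g$ be the sum of the idempotents of these $k$ eigenvalues, and put

$$\gamma:=\min\{\|\Pi y\|:\ y\in\mathcal V(g,1),\ \|y\|=1\}.$$

We may assume that $\gamma\gtrsim1$ or $\gamma\to0$.

*Case 1: $\gamma\gtrsim1$.* The map $P(g):\mathcal L\to\mathcal V(g,1)$ is the adjoint of the restriction of $\Pi$, so it has a bounded right inverse. Let $f$ be one of the $k$ idempotents, with eigenvalue zero. Choose $h\in\mathcal L$ with $h=O(1)$ and $P(g)h=g-f$. Then $h+f=g+(e-g)\circ z$ for some $z=O(1)$.

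For $c\in\mathcal J$, put $\nu:=\langle e-g,c\rangle$. We have $\|(e-g)\circ c\|^2\le\langle c,(e-g)\circ c\rangle=\nu$. Thus, for a small fixed $t>0$ and all $c\in\mathcal J$,

$$\langle x_0+th+tf,c\rangle\ge\beta\nu+t(1-\nu)-t\|z\|\sqrt\nu\ge t/2 .$$

By Lemma 2.2, the second smallest eigenvalue of $x_0+th$ is at least $t/2$. The smallest lies between $-t\|h\|$ and $\langle x_0+th,f\rangle=0$. Now (12) gives a contact point.

*Case 2: $\gamma\to0$.* We show that this cannot happen. Let $y$ attain $\gamma$. Let $\zeta\to0$ be the maximum of $\gamma$, $1/j$ and the $k$ small eigenvalues of $x_0$. Consider

$$x=(1-\zeta)x_0+\zeta e,\qquad s=e+\tfrac12(y-\Pi y).$$

The $k$ small eigenvalues of $x$ lie in $[\zeta,2\zeta]$, and all eigenvalues of $s$ lie in $[\frac14,2]$. By (5), $\delta=O(\zeta^{-1/2})=O(\sqrt j)$, so the full step is strictly feasible by (H). By (4), both $\Delta x$ and $P(x^{1/2})\Delta s$ are $O(\zeta^{-1/2})$.

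The spectral decomposition of $x$ shows that $P(x^{-1/2})(x-e+g)=O(1)$. Hence

$$\langle\Delta s,g\rangle=\langle\Delta s,x-e+g\rangle=O(\zeta^{-1/2}),$$

and so $P(g)s^+\in\mathcal K$ has trace $O(\zeta^{-1/2})$. By (3), $s^+\preceq s+x^{-1}$, so $\|P(e-g)s^+\|_\infty=O(1)$. Since

$$s^+\preceq s^++P(2g-e)s^+=2P(g)s^++2P(e-g)s^+,$$

we conclude that $\|s^+\|_\infty=O(\zeta^{-1/2})$.

Next, $g\preceq2\zeta x^{-1}$ gives $P(w)g\preceq2\zeta s^{-1}\preceq8\zeta e$. As $P(w)g$ is a sum of $k$ nonnegative multiples of primitive idempotents, its trace is at most $8k\zeta$. Using (3) and $-g\preceq y\preceq g$, we obtain

$$|\langle s^{-1}-\Delta x,y\rangle|\le\langle P(w)s^+,g\rangle=\langle s^+,P(w)g\rangle=O(\zeta^{1/2}).$$

Moreover, $\langle\Delta x,y\rangle=\langle\Delta x,\Pi y\rangle=o(1)$ and $\operatorname{tr}y=\langle x_0,y\rangle-\langle x_0-e,\Pi y\rangle=o(1)$. Therefore

$$\psi(s)=-\tfrac12\langle s^{-1}-e,\,y-\Pi y\rangle=o(1).$$

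By (1), this contradicts $\|s-e\|\to\frac12$. □

**Lemma 3.5** *Every $c\in\mathcal J$ has at least one of the following properties.*

(a) *Some $x\in e+\mathcal L$ satisfies $\|x-e\|\le2$, $x\circ c=0$ and $x\succeq\frac13(e-c)$.*

(b) *Some $s\in e+\mathcal L^\perp$ and $g\in\mathcal J$ satisfy $\|s-e\|\le2$, $s\circ g=0$, $s\succeq\frac13(e-g)$ and $\langle c,g\rangle\ge\frac14$.*

*Proof* For $\lambda\ge0$, let $x\succ0$ minimize $\varphi(x)+\lambda\langle c,x\rangle$ on $e+\mathcal L$. The minimizer depends continuously on $\lambda$, and optimality gives

$$s:=x^{-1}-\lambda c\in e+\mathcal L^\perp .$$

Put $\alpha:=\langle x,c\rangle$ and $\ell:=\lambda_{\min}(x)$. The relation $\langle x-e,s-e\rangle=0$ reads $\psi(x)=\lambda(1-\alpha)$, so $\ell\le\alpha\le1$. As long as $\lambda\alpha\le1$, it follows that

$$\psi(x)\le1/\alpha-1\le1/\ell-1. \tag{13}$$

The eigenvalue $\ell$ contributes $\ell+1/\ell-2$ to $\psi(x)$, so the other $r-1$ eigenvalues contribute at most $1$. Hence they lie in $[\frac13,3]$, and $\|x-e\|^2\le4$.

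Also, (13) gives $1/\ell-2\le1/\alpha-1$, so $\alpha-\ell\le\alpha^2$. Consequently,

$$\langle x^2,c\rangle\le\alpha^2+\langle(x-\ell e)^2,c\rangle\le\alpha^2+3(\alpha-\ell)\le4\alpha^2. \tag{14}$$

If $\lambda\alpha<1$ for all $\lambda$, then an accumulation point of $x$ as $\lambda\to\infty$ satisfies (a).

Otherwise, let $\lambda_0$ be the first value with $\lambda\alpha=1$. Put $c':=P(x^{1/2})c/\alpha$ and $g:=P(x)c/\langle x^2,c\rangle$, both of which lie in $\mathcal J$. For $\lambda<\lambda_0$ we have $P(x^{1/2})s=e-\lambda\alpha c'\succ0$. Inverting gives $x=s^{-1}-\lambda'g$ for some $\lambda'\ge0$, and $x\succ0$ forces $\lambda'\langle s,g\rangle<1$.

The argument leading to (13) therefore applies to $s$ as well. By continuity, at $\lambda_0$ we have $s\in\mathcal K$ and $\|s-e\|\le2$, and at most one eigenvalue of $s$ is below $\frac13$. At this value, $\langle s,P(x)c\rangle=\alpha-\lambda_0\alpha^2=0$, while $\langle c,g\rangle=\alpha^2/\langle x^2,c\rangle\ge\frac14$ by (14). This is (b). □

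**Lemma 3.6** *Along a subsequence, a corner exists.*

*Proof* Properties (a) and (b) define two closed sets that cover the connected set $\mathcal J$. Either they meet, or one of them is all of $\mathcal J$. We may assume that the same alternative holds for all $j$.

A common element gives a corner directly. If (a) holds throughout $\mathcal J$, apply it to the kernel of a dual contact point from Lemma 3.4. If (b) holds throughout, apply it to the kernel of a primal contact point. □

Call a sequence $z$ *flat* if $\|z\|=O(1)$ and $\|z\|_\infty\to0$. Then $z\circ c=o(1)$ and $\langle z,c\rangle=o(1)$, uniformly in $c\in\mathcal J$.

**Lemma 3.7** *Let $(\bar x,\bar s)$ be a corner with kernels $f,g$. There are a flat $z$ and a bounded scalar $a\gtrsim1$ such that*

$$g+z\in\mathcal L,\qquad af-z+o(1)\in\mathcal L^\perp .$$

*Proof* Put $\zeta:=j^{-1/2}$, $x:=(1-\zeta)\bar x+\zeta e$ and $s:=(1-\zeta)\bar s+\zeta e$. Then

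$$\zeta(x^{-1}-e)=f+O(\zeta),\qquad \zeta(s^{-1}-e)=g+O(\zeta). \tag{15}$$

By (5), $\delta=O(1/\zeta)$, so the full step from $(x,s)$ is strictly feasible by (H).

We first bound $w$. It is also the scaling point of

$$\hat x:=\frac{x+\zeta s^{-1}}{1+\zeta}=\bar x+g+O(\zeta),\qquad \hat s:=\frac{s+\zeta x^{-1}}{1+\zeta}=\bar s+f+O(\zeta).$$

By (11), every $c\in\mathcal J$ satisfies

$$\langle\bar x+g,c\rangle\ge\tfrac\beta2\|c-f\|^2+\max\{0,\ \langle f,g\rangle-\|c-f\|\}.$$

Hence $\lambda_{\min}(\hat x)\gtrsim1$, and likewise $\lambda_{\min}(\hat s)\gtrsim1$. Now (1) and Lemma 2.3 give $\psi(w)=O(1)$, so $w^{\pm1}-e=O(1)$.

It follows that $X:=\zeta\Delta x\in\mathcal L$ and $S:=\zeta\Delta s\in\mathcal L^\perp$ are $O(1)$. From (2), (15) and $P(w)(x^{-1}-s)=s^{-1}-x$ we obtain

$$X+P(w)S=g+o(1),\qquad P(w)f=g+o(1). \tag{16}$$

By (3), feasibility of the step means $-x\prec\Delta x\prec s^{-1}$. Thus, for a constant $M$,

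$$0\preceq Y:=X+M\zeta e\preceq g+2M\zeta e .$$

Let $Y_1,Y_{1/2},Y_0$ be the components of $Y$ with respect to $g$. Then $\|Y_0\|_\infty=O(\zeta)$. Applying $P(\zeta^{1/4}g\pm\zeta^{-1/4}(e-g))$ to $Y$ gives $\zeta^{1/2}Y_1\pm Y_{1/2}+\zeta^{-1/2}Y_0\succeq0$, so $\|Y_{1/2}\|_\infty=O(\zeta^{1/2})$.

Therefore $X=\alpha g+N$ with $N$ flat and $\alpha\ge-o(1)$. Symmetrically, $S=\alpha'f+N'$ with $N'$ flat and $\alpha'\ge-o(1)$. Lemma 2.1 gives $P(w)N'=N'+o(1)$, so (16) becomes

$$(\alpha+\alpha'-1)g+N+N'=o(1).$$

Pairing with $g$ shows that $\alpha+\alpha'\to1$, and hence $N'=-N+o(1)$. The orthogonality of $X$ and $S$ then yields $\|N\|^2=\alpha\alpha'\langle f,g\rangle+o(1)$.

If $\alpha\to0$ along a subsequence, then $S=f+o(1)$ there. This gives the contradiction $0=\langle S,\bar x-e\rangle=-1+o(1)$. Thus $\alpha\gtrsim1$, and symmetrically $\alpha'\gtrsim1$. Take $z=N/\alpha$ and $a=\alpha'/\alpha$. □

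**Lemma 3.8** *Let $(\bar x,\bar s)$ be a corner with kernels $f,g$. Every bounded sequence $h\in\mathcal L$ satisfies $h\circ f=\langle h,f\rangle f+o(1)$. Every bounded sequence $h\in\mathcal L^\perp$ satisfies $h\circ g=\langle h,g\rangle g+o(1)$.*

*Proof* By symmetry we prove the first statement only. Fix a small $t>0$. The smallest eigenvalue $\lambda$ of $\bar x+th$ satisfies $|\lambda|\le t\|h\|$. By Lemma 2.2, the second smallest is at least $\beta-t\|h\|$. By (12),

$$\bar x':=(\bar x+th-\lambda e)/(1-\lambda)$$

is a primal contact point. Its kernel $f'$ satisfies $\langle\bar x,f'\rangle\le2t\|h\|$. For small $t$, (11) therefore shows that $(\bar x',\bar s)$ is again a corner.

Let $(a,z)$ and $(a',z')$ be given by Lemma 3.7 for the two corners. Subtracting gives

$$z-z'\in\mathcal L,\qquad af-a'f'-(z-z')+o(1)\in\mathcal L^\perp .$$

These elements are orthogonal and $z-z'$ is flat, so $z-z'=o(1)$. Pairing the second element with $\bar x'-\bar x\in\mathcal L$ now gives

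$$a\langle f,\bar x'\rangle+a'\langle f',\bar x\rangle=o(1).$$

Both terms are nonnegative, so (11) implies $f'=f+o(1)$. Hence $\bar x'\circ f=o(1)$, that is, $t\,h\circ f=\lambda f+o(1)$. Pairing with $f$ identifies the coefficient. □

We can now prove the main result.

**Theorem 3.1** *There is an absolute constant $C$ such that, for every simple $\mathcal V$, every problem as in Sect. 3.1 and every $\mu>0$,*

$$\kappa\,\eta(\mu)^{-1/3}-C\ \le\ \tau^*(\mu)\ \le\ \rho(\mu)\ \le\ \kappa\,\eta(\mu)^{-1/3}+C .$$

*Proof* Lemma 3.3 covers $\eta\le\eta_0$. For $\eta\ge\eta_0$ the lower bound is trivial once $C$ is large, so it suffices to refute (H).

Assume (H), and take a corner with kernels $f,g$. Applying Lemma 3.8 to the element $g+z$ of Lemma 3.7 gives $g\circ f=\langle f,g\rangle f+o(1)$. Pairing with $g$ yields $\langle f,g\rangle=\langle f,g\rangle^2+o(1)$. Since $\langle f,g\rangle\gtrsim1$, we have $\langle f,g\rangle\to1$, so $g=f+o(1)$.

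The two statements of Lemma 3.8 now combine to give $y\circ f=\langle y,f\rangle f+o(1)$ for every bounded sequence $y\in\mathcal V$. By simplicity, we can choose a unit vector $y\in\mathcal V(f,\frac12)$. For this choice $\|y\circ f\|=\frac12$ and $\langle y,f\rangle=0$, a contradiction. □

Simplicity cannot be omitted. If $\mathcal L$ is a nonzero proper ideal, then $\eta=1$. But (2) then splits, and every full step lands on $(e,e)$, so $\tau^*=\infty$.

### 3.5 The Most Favourable Problems

We next optimize the radius over all problems of a given size. The existence part uses the classical random-subspace argument of Dvoretzky type.

**Theorem 3.2** *Let $\mathcal V$ be simple, let $1\le m\le n-1$, and put $D:=\min\{r,\ 2n/\min\{m,n-m\}\}$.*

(i) *Every problem with $m$ constraints satisfies $\rho(\mu)\le\kappa D^{1/6}+C$ for all $\mu>0$.*

(ii) *Some problem with $m$ constraints satisfies $\tau^*(1)\ge\kappa_1D^{1/6}$, where $\kappa_1>0$ is absolute.*

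(iii) *Some problem with $m=1$ satisfies $\tau^*(1)\ge\kappa r^{1/6}-C$.*

*Proof* (i) Clearly $\chi(\mathcal M)^2\ge1/r$ for every $\mathcal M\neq\{0\}$. Let $c\in\mathcal J$ be random, with a distribution invariant under all automorphisms. By transitivity on Jordan frames, $\mathbb E\langle u,c\rangle^2$ is a symmetric quadratic form in the eigenvalues of $u$. It therefore equals $\alpha\|u\|^2+\beta(\operatorname{tr}u)^2$ for some $\alpha,\beta$.

Taking $u=e$ gives $\alpha r+\beta r^2=1$, and summing over an orthonormal basis gives $\alpha n+\beta r=1$. Hence $\alpha=(1-1/r)/(n-1)\ge1/(2n)$ and $\beta\ge0$. It follows that

$$\chi(\mathcal M)^2\ge\mathbb E\|\Pi_{\mathcal M}c\|^2\ge\dim\mathcal M/(2n).$$

Thus $\eta^{-2}\le D$, and Theorem 3.1 applies.

(ii) Put $k:=\min\{m,n-m\}$. By Theorem 3.1 and (7), it suffices to find a $k$-dimensional subspace $\mathcal M$ with $\chi(\mathcal M)=O(D^{-1/2})$, and to use it as $\mathcal L$ or $\mathcal L^\perp$. For $r\le3$, any subspace will do.

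For $r\ge4$, $\mathcal V$ consists of the Hermitian $r\times r$ matrices over the reals, complex numbers or quaternions [10], and $n\ge r^2/2$. By [12, Theorem 7.7.1], a bounded set $T\subset\mathbb R^n$ and a uniformly random $k$-dimensional $\mathcal M$ satisfy, with positive probability,

$$\operatorname{diam}(\Pi_{\mathcal M}T)=O\Big(\mathbb E\sup_{y\in T}\langle u,y\rangle+\sqrt{k/n}\,\operatorname{diam}T\Big).$$

Here $u$ is uniform on the unit sphere and the constant is absolute. Take $T=\mathcal J\cup(-\mathcal J)$, so that the left side is $2\chi(\mathcal M)$. A standard Gaussian $r\times r$ matrix has expected operator norm $O(\sqrt r)$ [12, Sect. 4.4], so $\mathbb E\|u\|_\infty=O(\sqrt{r/n})=O(r^{-1/2})$. This gives the required subspace.

(iii) Take $\mathcal L^\perp=\mathbb Re$, for which $\eta=r^{-1/2}$. □

### 3.6 An Explicit Bound near the Optimum

In this subsection $\mathcal V$ need not be simple.

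**Lemma 3.9** *There is an absolute constant $\zeta_0>0$ with the following property. If one simple ideal of $\mathcal V$ contains $c_0,c_1\in\mathcal J$ with $\operatorname{dist}(c_0,\mathcal L)\le\zeta_0$ and $\operatorname{dist}(c_1,\mathcal L^\perp)\le\zeta_0$, then $\rho\le\sqrt2$.*

*Proof* Let $\Omega$ be the set of strictly feasible pairs with $\delta<2$. It is open in an $n$-dimensional affine space. By (6), its closure is compact and consists of strictly feasible pairs on which $\psi(x)$ and $\psi(s)$ are bounded by an absolute constant. By Lemma 2.3 and (1), $\|w^{\pm1}\|_\infty\le B$ there, for an absolute constant $B$. Put $\zeta_0:=1/(2B^2)$.

Let $R$ be the orthogonal reflection that equals $I$ on $P(w^{-1/2})\mathcal L$ and $-I$ on $P(w^{1/2})\mathcal L^\perp$. Put

$$p:=\tfrac12(d_x+d_s)=\tfrac12(v^{-1}-v),\qquad q:=\tfrac12(d_x-d_s)=Rp .$$

Then $\|p\|=\|q\|=\delta$. The map $q$ vanishes only at the centre. By (2), its linear part there is $(\sigma-\xi)/2$, which is nonsingular. So $q$ has Brouwer degree $\pm1$ on $\Omega$ with respect to $0$.

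Join $c_0$ to $c_1$ by a path $c_t$ in $\mathcal J$, $0\le t\le1$. Let $c=c(x,s,t)\in\mathcal J$ be the normalization of $P(w^{t-1/2})c_t$. At $t=0$, its distance from $P(w^{-1/2})\mathcal L$ is at most $B^2\zeta_0=\frac12$, so $\langle c,Rc\rangle>0$. Similarly, $\langle c,Rc\rangle<0$ at $t=1$.

Consider the linear homotopy between the maps

$$(q-\sqrt2\,c,\ -\langle c,Rc\rangle)\qquad\text{and}\qquad(q,\ t-\tfrac12)$$

on $\Omega\times(0,1)$. It has no zero on the boundary. Indeed, $\|q\|=2>\sqrt2$ on $\partial\Omega$, and the last components have the same strict sign at $t=0$ and at $t=1$. Hence the first map has a zero.

At this zero, $q=\sqrt2\,c$, $\delta=\sqrt2$ and $\langle p,c\rangle=0$. Thus $p$ has no component in $\mathcal V(c,1)$, and

$$\langle p^2,c\rangle=\langle p,c\circ p\rangle\le\tfrac12\|p\|^2=1 .$$

Since $v+d_s=(e+p^2)^{1/2}-q$, Jensen's inequality gives

$$\langle v+d_s,c\rangle\le\sqrt{1+\langle p^2,c\rangle}-\sqrt2\le0 .$$

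Therefore $s^+=P(w^{-1/2})(v+d_s)$ is not in the interior of $\mathcal K$. □

Let $(x^*,s^*)$ be the limit of the central path. Let $g_x$ and $g_s$ be the sums of the spectral idempotents of $x^*$ and $s^*$, respectively, that belong to the eigenvalue zero. Following [13], we call the problem *nondegenerate* if

$$P(g_x)\ker A=\mathcal V(g_x,1),\qquad P(g_s)\operatorname{range}A^{\mathrm T}=\mathcal V(g_s,1).$$

In SDO this property is generic [13].

**Theorem 3.3** *Suppose that the problem is nondegenerate.*

(i) *If $x^*$ and $s^*$ both have a nonzero component in the same simple ideal, then $\tau^*(\mu)\le\rho(\mu)\le\sqrt2$ for all sufficiently small $\mu$.*

(ii) *If there is no such ideal and $x^*+s^*\succ0$, as is the case in LO, then $\tau^*(\mu)\to\infty$ as $\mu\to0$.*

*Proof* Complementarity gives $s^*\in\mathcal V(g_x,1)$. For fixed $h\in\ker A$, we therefore have

$$\mathcal L_\mu\ni P(s(\mu)^{1/2})h\ \longrightarrow\ P((s^*)^{1/2})P(g_x)h\qquad(\mu\to0).$$

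By nondegeneracy, every element of the range of $P((s^*)^{1/2})$ is a limit of elements of $\mathcal L_\mu$. The same holds for $P((x^*)^{1/2})$ and $\mathcal L_\mu^\perp$.

(i) In the common ideal, choose spectral idempotents $c_0$ of $s^*$ and $c_1$ of $x^*$ with positive eigenvalues. Lemma 3.9 then applies for small $\mu$.

(ii) The two ranges are complementary ideals, so $\Pi$ converges to the projection onto an ideal. For this limiting projection, every full step lands on $(e,e)$.

Fix $T>0$. By (6), the pairs with $\delta\le T$ lie in a compact subset of $\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$ that does not depend on $\mu$. The step is continuous in $(x,s,\Pi)$. Hence, for small $\mu$, all these pairs have strictly feasible steps with $\delta^+\le\frac12$. This gives $\delta^+\le\delta^2$ when $\delta\ge2^{-1/2}$, and (7) covers smaller $\delta$. Thus $\tau^*(\mu)\ge T$. □

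Finally, consider the algorithm of [4]. It alternates a full step with the update $\mu\leftarrow(1-\theta)\mu$, starting from $\mu^0$, until $r\mu<\varepsilon$. Call a threshold $\tau$ *valid* for a run if $\tau\le\rho(\mu)$ for all $\mu\le\mu^0$, and $\delta\le\tau$ after every update. The analyses in [3,4] establish these two properties. We allow $\tau$ and $\theta$ to be tailored to the problem.

**Corollary 3.1** *A run with a valid threshold $\tau$ has at least $\frac{\sqrt r}{2\tau}\log\frac{r\mu^0}{\varepsilon}$ iterations. For simple $\mathcal V$ this is $\Omega\big(r^{1/3}\log\frac{r\mu^0}{\varepsilon}\big)$. Under the hypotheses of Theorem 3.3(i) it is at least*

$$\frac14\sqrt{2r}\,\log\frac{r\mu^0}{\varepsilon}.$$

*Proof* After a full step the duality gap is $r\mu$ [3, Lemma 3.4]. After the update, $\operatorname{tr}v^2=r/(1-\theta)$, and the Cauchy–Schwarz inequality gives $\operatorname{tr}v^{-2}\ge r(1-\theta)$. Hence $4\tau^2\ge r\theta^2/(1-\theta)$, and

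$$\log\frac1{1-\theta}\le\frac{\theta}{\sqrt{1-\theta}}\le\frac{2\tau}{\sqrt r}.$$

This proves the first claim. The others follow from Theorems 3.2(i) and 3.3(i). □

## 4 Conclusions

Over an irreducible symmetric cone, the coherence of the scaled constraints determines the widest quadratic convergence neighbourhood of the full NT step up to an additive absolute constant. The radius is $O(r^{1/6})$, and it is bounded when $m/n$ stays away from $0$ and $1$. Near the optimum of a nondegenerate problem with nonzero primal and dual solutions, the radius $2^{-1/4}$ of [4] is within a factor $2^{3/4}$ of the largest possible one.

The radii concern all points of a neighbourhood. Corollary 3.1 therefore limits analyses based on such neighbourhoods, and does not exclude that a particular sequence of iterates tolerates larger updates. The constant $C$ in Theorem 3.1 comes from a proof by contradiction, and we have no numerical value for it. Finding one, and extending the formula to products of irreducible cones, remain open.
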